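# A short proof of bootstrap validity in nonparametric functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of $r(\chi)$ in the model $Y=r(\mathcal X)+\varepsilon$, with i.i.d. data, a functional covariate and a positive error variance at $\chi$. A theorem of Ferraty, Van Keilegom and Vieu asserts that the naive and the wild bootstrap estimate the law of the estimation error consistently, almost surely. We give a short argument that examines the pilot estimator only at $\chi$ and at the sample points, and so needs no covering condition. Under a weakened form of their hypotheses, it proves that the wild bootstrap is consistent in probability. For almost sure convergence we add a logarithmic condition on the bandwidth, and for the naive bootstrap we add mean square consistency of the pilot over the sample. Counterexamples show that neither addition can be deleted. The original statement, with nothing added, is proved separately for every symmetric semi-metric. It holds vacuously, because one of its hypotheses, which our main argument does not use, contradicts the others.

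**Key words:** Functional data, kernel estimator, naive bootstrap, oversmoothing, self-normalized sums, small ball probability, wild bootstrap.

## 1 Introduction

In functional data analysis one often has to explain a real response by a curve or an image. The nonparametric approach to this problem (see Ferraty and Vieu, 2006) uses the model
$$Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon|\mathcal X)=0,\qquad E(\varepsilon^2|\mathcal X)=\sigma_\varepsilon^2(\mathcal X),\tag{1.1}$$
where $\mathcal X$ lies in a semi-metric space. The kernel estimator of $r(\chi)$ is asymptotically normal under regularity conditions (Masry, 2005, Ferraty *et al.*, 2007), but its bias and variance are unknown. For scalar covariates, a classical remedy is to resample residuals around an oversmoothed pilot estimator (Härdle and Marron, 1991).

Ferraty, Van Keilegom and Vieu (2008, 2010), henceforth FVV, carried this method over to model (1.1). Their Theorem 3.2 asserts the almost sure consistency of a naive and a wild bootstrap under conditions (C1)-(C7). All our numbering and comments refer to the 2008 version. Extensions treat functional responses (Ferraty *et al.*, 2012) and dependent data (Raña *et al.*, 2016, Zhu and Politis, 2017, Krebs, 2018, Krebs and Franke, 2018). The proof of FVV imports bias and variance expansions and a central limit theorem from Ferraty *et al.* (2007), makes the bias expansion uniform, and controls the pilot over a whole ball by a covering argument. Covering conditions are still present in Krebs (2018) and Krebs and Franke (2018).

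Our purpose is to give a simpler proof. The bootstrap bias involves the pilot only at $\chi$ and at the sample points close to $\chi$. There are at most $n+1$ such points, whatever the size of the space. A union bound shows that at all of them the pilot error equals one and the same constant, up to a negligible term. The constant cancels from the bootstrap bias, and Lindeberg's theorem finishes the proof. The argument uses two short lemmas and no earlier result on kernel estimators.

The original statement needs some care, and we prove the following about it.

- For a symmetric semi-metric it is true as printed, but only because the clause $\varphi_\chi'(0)\ne0$ in (C2) contradicts the other conditions (Theorem 3.3).
- If that clause is deleted, or if symmetry is not required, the conditions can be met but the statement is false (Proposition 4.1).
- Our main argument covers both of these non-vacuous settings, for a positive error variance at $\chi$ (Theorem 3.2). It does without (C4), (C7) and part of (C6), and needs nothing new for the wild bootstrap in probability. It adds one condition for almost sure convergence and one for the naive bootstrap, corresponding to the two counterexamples. Krebs (2018) also imposes conditions of these two kinds.

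The tools are known. The exponential inequality is that of Bercu and Touati (2008), and the geometric blocks in Lemma A.1 adapt an idea of Etemadi (1981). Kernel moments are computed by integration by parts as in Ferraty *et al.* (2007), and compared at neighboring points as in Lemma 3.1 of Krebs (2018). Residuals are compared with errors in mean square as in Freedman (1981). Theorem 3.3 uses the antisymmetry identity for exchangeable pairs (Stein, 1986).

Section 2 recalls the two procedures, and Section 3 gives the assumptions and the results. The counterexamples are in Section 4 and some open points in Section 5. All proofs are in the Appendix.

## 2 Bootstrap in functional regression

The covariate takes values in a space $\mathcal E$ with a jointly measurable function $d\ge0$ that vanishes on the diagonal and satisfies the triangle inequality. We assume that $d$ is symmetric only where we say so. Neighborhoods and continuity refer to the balls $B(x,t)=\{x':d(x',x)\le t\}$.

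Let $\mathcal S$ consist of the first $n$ terms of a sequence $(\mathcal X_i,Y_i)$ of independent copies of $(\mathcal X,Y)$. For a kernel $K$ and a bandwidth $h=h_n$, put
$$\hat r_h(x)=\frac{\sum_{i=1}^nY_iK(d(\mathcal X_i,x)/h)}{\sum_{i=1}^nK(d(\mathcal X_i,x)/h)},$$
with $0/0=0$. A second bandwidth $b=b_n$ gives the pilot $\hat r_b$ and the residuals $\hat\varepsilon_i=Y_i-\hat r_b(\mathcal X_i)$.

**Naive bootstrap.** This procedure is considered only when $\sigma_\varepsilon^2(\cdot)$ is constant. The errors $\varepsilon_1^*,\dots,\varepsilon_n^*$ are drawn with replacement from the centered residuals $\hat\varepsilon_i-n^{-1}\sum_j\hat\varepsilon_j$.

**Wild bootstrap.** Here $\varepsilon_i^*=\hat\varepsilon_iV_i$. The $V_i$ are i.i.d., independent of $\mathcal S$, and have a fixed law with mean 0 and variance 1.

In both cases, $\hat r^{boot}_{hb}$ is the estimator $\hat r_h$ computed from the responses $\hat r_b(\mathcal X_i)+\varepsilon_i^*$.

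## 3 Asymptotic validity of the bootstrap

Fix $\chi\in\mathcal E$ and write
$$F_x(t)=P(\mathcal X\in B(x,t)),\qquad \varphi_x(s)=E[r(\mathcal X)-r(x)\,|\,d(\mathcal X,x)=s].$$
Let $F=F_\chi$, $N_t=nF(t)$ and $\sigma^2=\sigma_\varepsilon^2(\chi)$. With $P^{\mathcal S}$ denoting probability given $\mathcal S$, the quantity of interest is
$$\Delta_n=\sup_{y\in\mathbb R}\Big|P^{\mathcal S}\Big(\sqrt{N_h}\{\hat r^{boot}_{hb}(\chi)-\hat r_b(\chi)\}\le y\Big)-P\Big(\sqrt{N_h}\{\hat r_h(\chi)-r(\chi)\}\le y\Big)\Big|.$$

### 3.1 Assumptions

Below, $0<\alpha\le1$ is fixed and $C$ denotes a constant that may change from line to line.

*Regularity conditions:*

**(A1)** The functions $r$ and $\sigma_\varepsilon^2$ are continuous at $\chi$, $\sigma^2>0$, and $E(Y^{16}|\mathcal X=x)$ is bounded near $\chi$.

**(A2)** For some $\kappa\in\mathbb R$ and all $(x,s)$ near $(\chi,0)$, $|\varphi_x(s)-\kappa s|\le Cs\{s+d(x,\chi)\}^\alpha$.

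**(A3)** For all $(x,t)$ near $(\chi,0)$, $|F_x(t)-F(t)|\le Cd(x,\chi)^\alpha F(t)$.

**(A4)** $K$ vanishes outside $[0,1]$, is nonincreasing and continuously differentiable on $[0,1)$, and $K(1)=K(1-)>0$.

*Conditions on the bandwidths:*

**(A5)** $h,b\to0$, $N_h\to\infty$, $b^{1+\alpha}\sqrt{N_h}\to0$, $N_{b+h}=O(N_b)$ and $(N_h/N_b)\log n\to0$.

It follows from (A5) that $F(t)>0$ for $t>0$, that $h<b$ for large $n$, and that $N_b/\log n\to\infty$.

The conditions of FVV imply (A1)-(A5), given two conventions that are tacit in their paper: $\sigma^2>0$, since they divide by the variance, and $K(1)=K(1-)$, since their kernel constants come from integration by parts. The correspondence is as follows.

- (C1) asks that $r$, $\sigma_\varepsilon^2$ and $E(|Y|\,|\mathcal X=\cdot)$ be continuous on a neighborhood of $\chi$, and that each conditional moment be bounded there. This gives (A1).
- (C2) asks that, near $(\chi,0)$, $\varphi_x(0)=0$, $\varphi_x'(s)$ be $\alpha$-Hölder in $(x,s)$, and $\varphi'_x(0)\neq0$. The first two clauses give (A2) with $\kappa=\varphi_\chi'(0)$.
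- (C3) asks that $F_x(0)=0$ and that $F_x(t)/F(t)$ be $\alpha$-Hölder in $x$, uniformly for small $t$. This gives (A3).
- (C5) is (A4).
- (C6) is (A5) together with $N_{b+h}/N_b\to1$, $h/b\to0$, $h\sqrt{N_h}=O(1)$ and $bh^{\alpha-1}=O(1)$.

We do not use the other two conditions. Condition (C4) asks that $F_x(ts)/F_x(t)$ converge uniformly as $t\to0$, and that three kernel integrals of the limit be positive and Hölder in $x$. Condition (C7) asks that $B(\chi,h)$ be covered by $O(n^{b/h})$ balls of radius $o(b/\sqrt{N_h})$.

*Additional conditions:* Let $\omega(h)=\sup_{x\in B(\chi,h)}|r(x)-r(\chi)|$. The first condition below is used only for almost sure convergence, the second only for the naive bootstrap.

**(S)** $\{N_h^{-1}+\omega(h)^2\}\log n\to0$.

**(G)** $G_n=n^{-1}\sum_{i=1}^n\{\hat r_b(\mathcal X_i)-r(\mathcal X_i)\}^2\to0$.

They justify steps that FVV take without proof in their Lemmas A.3 and A.4, where kernel sums are replaced almost surely by their means, and the variance of the residuals by $\sigma^2$. The next proposition gives sufficient conditions for both. In particular, under (C6) a polylogarithmic lower bound on $N_h$ is enough for (S).

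**Proposition 3.1** *Assume (A1)-(A5).*

1. *Let $h\sqrt{N_h}=O(1)$. Then (S) holds if $N_h/(\log n)^{\max(4,1/\alpha)}\to\infty$. When $r$ is Lipschitz at $\chi$, it is enough that $N_h/\log n\to\infty$.*
2. *Let $\sigma_\varepsilon^2(\cdot)$ be constant, $r$ be uniformly continuous, and $nF_{\mathcal X}(b)\ge m_n$ a.s., for constants $m_n$ with $m_n/\log n\to\infty$. Then (G) holds in probability. It holds a.s. if moreover $E(e^{t\varepsilon}|\mathcal X)\le e^{Ct^2}$ for all real $t$.*

### 3.2 Main result

**Theorem 3.2** *Assume (A1)-(A5).*

1. *For the wild bootstrap, $\Delta_n\to0$ in probability. If (S) holds, then $\Delta_n\to0$ a.s.*
2. *For the naive bootstrap, $\Delta_n\to0$ in probability if (G) holds in probability. If (S) holds and (G) holds a.s., then $\Delta_n\to0$ a.s.*

The proof allows any value of $\kappa$. It does not use the following result, which settles the statement of FVV exactly as printed.

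**Theorem 3.3** *Let $d$ be symmetric. Assume (A2) and (A3), that $r$ is continuous on a neighborhood of $\chi$, that $F_x(0)=0$ on that neighborhood, and that $F(t)>0$ for $t>0$. Then $\kappa=0$.*

*Hence, for symmetric $d$, conditions (C1)-(C7) cannot hold together, and the assertion that they imply $\Delta_n\to0$ a.s. for both procedures is vacuously true.*

### 3.3 Building confidence intervals

Let $t_p^*$ be the conditional $p$-quantile of $\hat r_{hb}^{boot}(\chi)-\hat r_b(\chi)$. The proof of Theorem 3.2 shows that, after a common nonrandom affine change of scale, the true and the bootstrap errors have the same normal limit. Under the conditions of that theorem, and for $0<p<1/2$, the interval $[\hat r_h(\chi)-t^*_{1-p},\ \hat r_h(\chi)-t^*_p]$ therefore covers $r(\chi)$ with probability tending to $1-2p$.

## 4 Two counterexamples

One can escape the contradiction in Theorem 3.3 by deleting the clause $\varphi_x'(0)\ne0$, or by allowing an asymmetric $d$. In both cases further conditions become necessary.

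**Proposition 4.1** *There is a homoscedastic model with bounded response, $\sigma^2=1$ and asymmetric $d$, and there are two choices of bandwidths, such that (A1)-(A5) and (C1)-(C7) hold for both choices, and:*

1. *for the first choice, $\limsup_n\Delta_n\ge1/2$ a.s., for both procedures;*
2. *for the second choice, (S) holds, but for the naive bootstrap $\Delta_n$ does not tend to 0 in probability.*

*The same is true with a symmetric $d$ if the clause $\varphi'_x(0)\ne0$ is deleted from (C2).*

Thus neither (S) nor (G) can be deleted from Theorem 3.2, even if (C4), (C7) and the rest of (C6) are restored.

## 5 Conclusions/Perspectives

The bootstrap reproduces the bias because the error of the oversmoothed pilot is nearly constant over the sample points close to $\chi$. No bound on the size of the functional space is needed for this.

We do not claim that (S) is sharp. The first counterexample has $N_h$ of order $\log\log n$, and we do not know whether the term $\omega(h)$ can be removed from (S). Our proof also uses independence when it conditions on one sample point, so it does not cover the extensions to dependent data.

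## Appendix

Throughout, $n$ is large and $D_i=d(\mathcal X_i,\chi)$. By (A4), $K(1)\le K\le K(0)$ on $[0,1]$.

**Proof of Proposition 3.1.** In the first part, the Lipschitz case follows from $\omega(h)^2=O(h^2)=O(1/N_h)$. In the general case, put $u=\sqrt{h\log n}$, which tends to 0, and $J=\lceil u/h\rceil$. Since
$$\prod_{j=1}^J\frac{F(jh)}{F(jh+h)}\ge F(h)\ge \frac1n,$$
some $t=jh\le2u$ satisfies $F(t)/F(t+h)\ge n^{-1/J}\ge1-u$.

For $x\in B(\chi,h)$, the ball $B(x,t)$ lies in $B(\chi,t+h)$, and by (A3) it carries a fraction $1-O(u+h^\alpha)$ of its probability. As $r$ is bounded near $\chi$, the means of $r(\mathcal X)$ over the two balls differ by $O(u+h^\alpha)$. By (A2), these means are $r(x)+O(u)$ and $r(\chi)+O(u)$. Hence $\omega(h)^2\log n=O(h\log^2n+h^{2\alpha}\log n)$, which tends to 0 because $h=O(N_h^{-1/2})$.

For the second part, write $\hat r_b(\mathcal X_i)=\sum_jW_{ij}Y_j$. By uniform continuity,
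$$\hat r_b(\mathcal X_i)-r(\mathcal X_i)=\sum_jW_{ij}\varepsilon_j+o(1)$$
uniformly in $i$. Given $\mathcal X_i$, Chernoff's binomial bound shows that $B(\mathcal X_i,b)$ contains fewer than $m_n/4$ sample points with probability at most $e^{-m_n/16}$. So a.s., for large $n$, $\max_i\sum_jW_{ij}^2\le C/m_n$.

On this event and given the covariates, each $\sum_jW_{ij}\varepsilon_j$ has second moment $O(1/m_n)$. This gives (G) in probability. In the sub-Gaussian case, each of these sums exceeds $\eta>0$ in absolute value with probability at most $2e^{-\eta^2m_n/C}$. This bound is summable over $i\le n$ and $n$, which gives (G) a.s. $\square$

The proof of Theorem 3.2 uses an uncentered form of an inequality of Bercu and Touati (2008), whose argument we repeat. If $\xi_1,\dots,\xi_n$ are independent and square integrable and $\lambda>0$, then with probability at least $1-2n^{-3}$,
$$\Big|\sum_j(\xi_j-E\xi_j)\Big|\le\frac{3\log n}\lambda+\frac\lambda2\sum_j(\xi_j^2+E\xi_j^2).\tag{A.1}$$
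Indeed, $\cosh u\le e^{u^2/2}$ gives $e^{u-u^2/2}\le2-e^{-u-u^2/2}\le1+u+u^2/2$. Therefore
$$E\exp(\pm\lambda\xi_j-\lambda^2\xi_j^2/2)\le\exp(\pm\lambda E\xi_j+\lambda^2E\xi_j^2/2).$$
Multiplying over $j$ and applying Markov's inequality gives (A.1).

**Proof of Theorem 3.2.** Put $K_i=K(D_i/h)$ and
$$s_n=\frac{\sqrt n\,EK_1}{(EK_1^2)^{1/2}}\asymp\sqrt{N_h},\qquad a_i=\frac{s_nK_i}{\sum_jK_j},\qquad\gamma=\frac{E[K_1\{r(\mathcal X_1)-r(\chi)\}]}{EK_1}.$$
When $\sum_jK_j>0$, we have
$$\begin{aligned}T&:=s_n\{\hat r_h(\chi)-r(\chi)-\gamma\}=U+\sum_ia_i\varepsilon_i,\\ T^*&:=s_n\{\hat r_{hb}^{boot}(\chi)-\hat r_b(\chi)-\gamma\}=U^*+\sum_ia_i\varepsilon_i^*,\end{aligned}$$
where $U=\sum_ia_i\{r(\mathcal X_i)-r(\chi)-\gamma\}$ and $U^*=\sum_ia_i\{\hat r_b(\mathcal X_i)-\hat r_b(\chi)-\gamma\}$. Since $s_n$ and $\gamma$ are nonrandom, $\Delta_n$ is the Kolmogorov distance between the law of $T$ and the conditional law of $T^*$. By Pólya's theorem, it suffices to show that both laws tend to $N(0,\sigma^2)$. We begin with the almost sure statements.

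*The weights and the bias.* Lemma A.1 below, applied with $Z=1,\varepsilon^2,\varepsilon^4$, shows that a.s.
$$\max_ia_i\to0,\qquad\sum_ia_i^2\to1,\qquad\sum_ia_i^2\varepsilon_i^2\to\sigma^2,\qquad\max_i|a_i\varepsilon_i|\to0.\tag{A.2}$$
For the last relation, use $\max_i(a_i\varepsilon_i)^4\le(\max_ia_i^2)\sum_ia_i^2\varepsilon_i^4$.

The variables $\xi_i=K_i\{r(\mathcal X_i)-r(\chi)-\gamma\}$ are centered, and $|\xi_i|\le2\omega(h)K_i$. If $\omega(h)=0$ they vanish. Otherwise (A.1) with $\lambda=\omega(h)^{-1}(\log n/N_h)^{1/2}$ and the Borel-Cantelli lemma give $\sum_i\xi_i=O(\omega(h)\sqrt{N_h\log n})$ a.s. Hence $U=O(\omega(h)\sqrt{\log n})$, which tends to 0 by (S).

By Lemma A.2 below, $\hat r_b-r$ is within $e_n=o(N_h^{-1/2})$ of a constant $\beta=O(b)$, at $\chi$ and at every $\mathcal X_i$ with $a_i\ne0$. The constant cancels from $U^*$, so $|U^*-U|\le2s_ne_n$. Thus a.s.
$$U\to0,\qquad U^*\to0,\qquad\max_{i:\,a_i\ne0}|\hat\varepsilon_i-\varepsilon_i|\to0.\tag{A.3}$$

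*The three noise terms.* By Lindeberg's theorem, $\sum_ic_{ni}\zeta_{ni}$ tends in law to $N(0,\sigma^2)$ whenever the $\zeta_{ni}$ are centered, independent for each $n$ and have uniformly integrable squares, and the constants $c_{ni}$ satisfy
$$\max_i|c_{ni}|\to0,\qquad\sum_ic_{ni}^2=O(1),\qquad\sum_ic_{ni}^2E\zeta_{ni}^2\to\sigma^2.$$
We apply this three times, over the indices with $a_i\ne0$.

- *True error.* Given the covariates, take $c_{ni}=a_i$ and $\zeta_{ni}=\varepsilon_i$. By (A1), the fourth moments are bounded and the variances tend uniformly to $\sigma^2$. So $T$ has the required limit given the covariates, and also unconditionally by dominated convergence.
- *Wild bootstrap.* Given the data, take $c_{ni}=a_i\hat\varepsilon_i$ and $\zeta_{ni}=V_i$. By (A.2) and (A.3), the Euclidean distance between the vectors $(a_i\hat\varepsilon_i)$ and $(a_i\varepsilon_i)$ tends to 0. The conditions on $c_{ni}$ then follow from (A.2).
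- *Naive bootstrap.* Given the data, take $c_{ni}=a_i$ and $\zeta_{ni}=\varepsilon_i^*$. By the strong law, the empirical laws of $\varepsilon_1,\dots,\varepsilon_n$ a.s. have uniformly integrable squares and second moments tending to $\sigma^2$. The centered residuals inherit both properties, because their mean squared distance from the $\varepsilon_i$ is at most $G_n+(n^{-1}\sum_i\varepsilon_i)^2\to0$.

This proves the almost sure statements.

Without (S), relations (A.2) and (A.3) still hold in probability. Indeed, Lemma A.1 holds in probability, Lemma A.2 does not need (S), and Chebyshev's inequality gives $U=O_P(\omega(h))$. Every subsequence therefore has a further subsequence along which (A.2), (A.3) and, in the naive case, (G) hold a.s. The three applications of Lindeberg's theorem are valid along it. Hence $T$ still tends in law to $N(0,\sigma^2)$, and $\Delta_n\to0$ in probability. $\square$

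**Lemma A.1** *Assume (A4), and let $k=K$ or $k=K^2$. Let $Z_j=z(\mathcal X_j,Y_j)\ge0$, with $E(Z_1^4|\mathcal X_1=x)$ bounded near $\chi$, and put $S(n,t)=\sum_{j\le n}Z_jk(D_j/t)$. If $t_n\to0$, then*
$$S(n,t_n)-ES(n,t_n)=o(nF(t_n)),$$
*in probability if $nF(t_n)\to\infty$, and a.s. if $nF(t_n)/\log n\to\infty$.*

**Proof.** Writing $Z_j=(Z_j+1)-1$, we may assume that $Z_j\ge1$. For small $t$, the mean $\mu=\mu(n,t)$ of $S=S(n,t)$ is then of exact order $nF(t)$, and $E(S-\mu)^4\le C(\mu+\mu^2)$. So for each $\theta>1$,
$$P\big(S/\mu\notin[\theta^{-1},\theta]\big)\le C_\theta\,\mu^{-2},\tag{A.4}$$
the bound being trivial when $\mu<1$. This proves the first claim.

For the second claim, discard finitely many $n$ so that $\mu(n,t_n)\ge\log n\ge1$. Divide the remaining $n$ into the finite blocks
$$I_{pq}=\{n:\ \theta^p\le n<\theta^{p+1},\ \theta^q\le\mu(n,t_n)<\theta^{q+1}\},\qquad p,q\ge0.$$
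For each $q$, only $O(\theta^q)$ blocks are nonempty. In such a block, let $n_-,n_+$ and $t_-,t_+$ be the extreme values of $n$ and of $t_n$. Since $S$ is nondecreasing in both arguments,
$$S(n_-,t_-)\le S(n,t_n)\le S(n_+,t_+),\qquad n\in I_{pq}.$$
As $\mu(n,t)$ is proportional to $n$, the means of the two bounds lie in $[\theta^{q-1},\theta^{q+2}]$. Apply (A.4) to both bounds in every block. The probabilities sum to at most a constant times $\sum_q\theta^q\theta^{-2q}<\infty$. So a.s., for large $n$, $S(n,t_n)/\mu(n,t_n)\in[\theta^{-3},\theta^3]$. Now let $\theta\downarrow1$ along a sequence. $\square$

**Lemma A.2** *Assume (A1)-(A5), and let $\beta=\kappa E[D_1K(D_1/b)]/EK(D_1/b)$, so that $|\beta|\le|\kappa|b$. Let $e_n$ be the maximum of $|\hat r_b(x)-r(x)-\beta|$ over $x\in\{\chi,\mathcal X_1,\dots,\mathcal X_n\}\cap B(\chi,h)$. Then*
$$e_n=O\big(b^{1+\alpha}+\sqrt{\log n/N_b}\big)=o(N_h^{-1/2})\quad a.s.$$

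**Proof.** For $x\in B(\chi,h)$, put $k_j=K(d(\mathcal X_j,x)/b)$ and $\xi_j=k_j\{Y_j-r(x)-\beta\}$. When $\sum_jk_j>0$,
$$\hat r_b(x)-r(x)-\beta=\sum_j\xi_j\Big/\sum_jk_j.$$
All bounds below are uniform in $x$.

First let $x$ be nonrandom. By (A3), $Ek_j\ge K(1)F(b)/2$. With $\psi(u)=K(u)(\kappa bu-\beta)$, conditions (A2) and (A3) and an integration by parts give
$$E\xi_j=\psi(1)F_x(b)-\int_0^1\psi'(u)F_x(bu)\,du+O(b^{1+\alpha}F(b)).$$
Since $|\psi(1)|+\int_0^1|\psi'|=O(b)$, replacing $F_x$ by $F$ costs $O(bh^\alpha F(b))$, by (A3). The first two terms then equal $E[K(D_1/b)(\kappa D_1-\beta)]$, which is 0 by the choice of $\beta$. Hence $E\xi_j=O(b^{1+\alpha}F(b))$.

Next, $B(x,b)\subset B(\chi,b+h)$, so
$$k_j^2+\xi_j^2\le R_j:=C(1+Y_j^2)K\big(D_j/(b+h)\big),$$
and $R_j$ does not depend on $x$. By (A5) and Lemma A.1, $\sum_j(R_j+ER_j)=O(N_b)$ a.s.

Now apply (A.1) with $\lambda=(\log n/N_b)^{1/2}$ to $(\xi_j)$ and to $(k_j)$. Do so at $x=\chi$ and, conditionally on $\mathcal X_i$, at $x=\mathcal X_i$ whenever $\mathcal X_i\in B(\chi,h)$. Under this conditioning the summands remain independent, and only the $i$th one changes its law. Its first two moments are bounded by (A1), so the sums of expectations change by $O(1)$.

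The total probability of failure is at most $4(n+1)n^{-3}$, which is summable. So a.s., simultaneously at all these points,
$$\sum_j\xi_j=O\big(N_bb^{1+\alpha}+\sqrt{N_b\log n}\big),\qquad\sum_jk_j\ge\tfrac12K(1)N_b-O\big(\sqrt{N_b\log n}\big).$$
Taking the ratio and using (A5) completes the proof. $\square$

**Proof of Theorem 3.3.** Suppose that $\kappa\ne0$. Changing the sign of $r$, we may take $\kappa>0$. Choose $\rho>0$ so small that $r$ is bounded and continuous on $B(\chi,2\rho)$ and that, for $x\in B:=B(\chi,\rho)$ and $0<s\le\rho$,
$$\varphi_x(s)\ge\kappa s/2,\qquad 1/2\le F_x(s)/F(s)\le2,\qquad F_x(0)=0.$$
The function $g(x)=\max\{\rho-d(x,\chi),0\}$ is 1-Lipschitz and vanishes outside $B$, and $Eg(\mathcal X)>0$.

Let $\mathcal X'$ be an independent copy of $\mathcal X$, and let $\delta=d(\mathcal X',\mathcal X)$. For $0<\eta<t\le\rho$, put
$$Q=\frac{r(\mathcal X')-r(\mathcal X)}{\delta}\,1\{\eta<\delta\le t\}.$$
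The variable $g(\mathcal X)Q$ is bounded, and $Q$ changes sign when $\mathcal X$ and $\mathcal X'$ are exchanged. Also $|g(\mathcal X)-g(\mathcal X')|\le\delta\{1_B(\mathcal X)+1_B(\mathcal X')\}$. Hence
$$\begin{aligned}\frac\kappa2E\big[g(\mathcal X)\{F_{\mathcal X}(t)-F_{\mathcal X}(\eta)\}\big]&\le E[g(\mathcal X)Q]=\frac12E\big[\{g(\mathcal X)-g(\mathcal X')\}Q\big]\\&\le E\big[1_B(\mathcal X)\,|r(\mathcal X')-r(\mathcal X)|\,1\{\delta\le t\}\big].\end{aligned}$$
Letting $\eta\to0$ and dividing by $F(t)$, we obtain
$$\frac\kappa4Eg(\mathcal X)\le2E[1_B(\mathcal X)v_t(\mathcal X)],\qquad v_t(x)=E\big[|r(\mathcal X')-r(x)|\ \big|\ \mathcal X'\in B(x,t)\big].$$
On $B$, the functions $v_t$ are uniformly bounded and tend pointwise to 0 as $t\to0$. By dominated convergence the right side tends to 0, a contradiction. So $\kappa=0$.

Conditions (C1)-(C3) and (C6) imply the hypotheses just used, with $\kappa=\varphi_\chi'(0)$, while (C2) requires $\varphi_\chi'(0)\ne0$. This proves the second assertion. $\square$

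**Proof of Proposition 4.1.** Let $\mathcal E$ be the disjoint union of the circle $\mathbb T=\mathbb R/\mathbb Z$ and the torus $\mathbb T^9$. Let $\mathcal X$ be uniform on $\mathbb T$ with probability $1/8$, and uniform on $\mathbb T^9$ otherwise. Put $d=1$ between the two components, and $d(x',x)=\max_l\ell(x'_l-x_l)$ within each. In the asymmetric version, $\ell(u)$ is the representative of $u$ in $[0,1)$. In the symmetric version, it is twice the distance from $u$ to $\mathbb Z$.

Take $\chi=0\in\mathbb T$, $r(x)=\sin2\pi x$ on $\mathbb T$ and $r=0$ on $\mathbb T^9$. Let $\varepsilon$ be a fair random sign independent of $\mathcal X$, and let $K=1_{[0,1]}$, $\alpha=1$ and $b=n^{-1/4}$.

For $t<1$, we have $F_x(t)=t/8$ on $\mathbb T$ and $F_x(t)=7t^9/8$ on $\mathbb T^9$. This gives (C3) and (C4), the three kernel integrals being constant on each component and equal to $1/2$, $1$ and $1$ on $\mathbb T$. Conditions (C1) and (C5) are clear. Near $(\chi,0)$, the two versions have respectively
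$$\varphi_x(s)=r(x+s)-r(x)\quad\text{and}\quad\varphi_x(s)=\tfrac12\{r(x+s/2)+r(x-s/2)\}-r(x).$$
So (C2) holds, apart from its nonvanishing clause in the symmetric version. Both choices of $h$ below satisfy (C6). They also satisfy (C7), since the arc $B(\chi,h)$ is covered by $n$ balls of radius $h/n$. By the proof of Theorem 3.2, $T$ tends in law to $N(0,1)$, and (A.2) and (A.3) hold in probability.

*First choice.* Let $h=2n^{-1}\log\log n$, so that $N_h=\frac14\log\log n$. At $n_k=2^{k^2}$ we have $N_h\le\frac12\log k$. Let $A_k$ be the event that no $\mathcal X_i$ with $n_{k-1}<i\le n_k$ lies in $B(\chi,h_{n_k})$. These events are independent, and $P(A_k)\ge e^{-2N_h}\ge1/k$ for large $k$. The probability that some $\mathcal X_i$ with $i\le n_{k-1}$ lies in that ball is at most $2^{1-2k}\log k$, which is summable.

By the two Borel-Cantelli lemmas, a.s. there are infinitely many $n$ for which $B(\chi,h)$ contains no sample point. For these $n$, the conditional law of $T^*$ is a point mass. Since $T$ has a continuous limit law, $\limsup_n\Delta_n\ge1/2$.

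*Second choice.* Let $h=n^{-1/3}$, so that (S) holds. With probability at least $1-n^2b^9=1-n^{-1/4}$, every sample point $\mathcal X_i\in\mathbb T^9$ is alone in $B(\mathcal X_i,b)$, and its residual is then 0. On $\mathbb T$, which contains a fraction $1/8+o_P(1)$ of the sample, $|\hat\varepsilon_i|\le2+2\pi b$.

The naive bootstrap errors therefore have variance at most $1/2+o_P(1)$. By (A.2) and (A.3), the conditional second moment of $T^*$ is also at most $1/2+o_P(1)$. If $\Delta_n\to0$ in probability, then along a subsequence the conditional law of $T^*$ would a.s. tend to $N(0,1)$, with second moment at most $1/2+o(1)$. This contradicts Fatou's lemma. $\square$
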